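# The Price of an Honest Error Bar for the Dissimilarity of Two Urns

Claude

*Autonomous unpublished manuscript*

## Abstract

The dissimilarity probability $\theta(k)$ is the chance that a draw from one urn has a color missing from $k$ draws of a second urn. Hampton and Lladser showed that $n$ draws from the second urn suffice to estimate it without bias for every $k\le n$. We ask whether the same draws can tell how accurate the estimate is. We answer this for $n/2\le k\le n$, samples of comparable size, and arbitrary urns. We first show that the standard deviation of their estimator is a true information bound when the second sample dominates the noise and no single color does. We then construct a confidence interval that is valid for all urns, and determine up to constants the factor by which any such interval must exceed the natural error scale. In the worst case this factor has order $\min\{\sqrt{n/(n-k)},(\log n)^{1/4}\}$. Finally, if $D$ is the effective number of colors behind the variance, the estimator is asymptotically normal as soon as $D\to\infty$. Its variance, however, can be estimated consistently if and only if $\log D$ grows faster than $\min\{n/(n-k),(\log n)^{1/3}\}$.

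## Introduction

A species found in one environment may be missing from a sample of another because it is absent there, or only because it is rare. Hampton and Lladser [1] therefore compare environments through the *dissimilarity probability* $\theta(k)$, which refers to a fixed sampling depth $k$. They find its minimum variance unbiased estimator, a U-statistic that exists up to the full depth $k=n$ of the second sample. The estimators of Robbins [2] and Starr [3] for the discovery probability, by contrast, require spare draws.

The data analysis in [1] is done at $k=n$. At that depth no draw can be deleted from the second sample, and the jackknife of [1] assigns this sample zero variance. This is asymptotically harmless under the hypotheses of [1], where the urns are fixed and share finitely many colors, since every shared color is eventually seen many times. It is not harmless when shared colors are rare at the depth actually reached. This raises the question studied here: *the estimate needs no spare draws, but does its error bar?*

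The general theory of U-statistics does not reach this range. Unbiased variance estimators exist for $k\le n/2$ [4], and Xu, Zhu and Shao [5] prove their ratio consistency for $k=o(\sqrt n)$. Juergens [6] proves consistency of the jackknife when the Hájek projection dominates the variance, which generally fails here. Recent work on the closely related pass@$k$ statistic [7] notes that unbiased variance estimation stops at $k=n/2$, and uses a conservative estimate instead.

The closest work at $k=n$ concerns unseen species. Under Poisson sampling, the variance of the number of observed colors equals the expected number of new colors in a doubled sample [8], which is the target of the Good–Toulmin estimator [9]. Additive errors for this problem are well understood [10–12], and Eriksson [12] gives prediction intervals. An error bar, however, needs the variance to small *relative* error, and the variance may be far below those additive errors.

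In this paper we give matching upper and lower bounds, over all procedures, for the length of a confidence interval and for the range in which the variance can be estimated. Damping the Good–Toulmin series is an established idea (see [10]), as is the use of priors with matching moments (see [13]). We adapt both to relative error. Intervals that are valid over a whole model are called honest after Li [14], and limits on their ability to adapt are a theme of Low [15].

### Urn Model and Inference Problem

We draw with replacement $X_1,\dots,X_m$ from urn-$x$ and, independently, $Y_1,\dots,Y_n$ from urn-$y$. Color $i\in\mathbb N$ has proportions $p_i$ and $q_i$ in the urns, and counts $M_i$ and $N_i$ in the samples. The parameter and its estimator are

$$\theta(k)=\sum_i p_i(1-q_i)^k,\qquad \hat\theta(k)=\sum_i\frac{M_i}{m}f(N_i),\qquad f(\nu):=\binom{n-\nu}{k}\Big/\binom nk .$$

We usually omit the argument $k$, and we write $\sigma^2:=\mathbb V(\hat\theta)$.

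Throughout, $n/2\le k\le n$ and $n/\kappa\le m\le\kappa n$ for a fixed $\kappa\ge1$, and $n$ exceeds a constant depending on $\kappa$. The condition on $m$ is condition (d) of [1]. Conditions (a)–(c) of [1] are not assumed. Unless stated otherwise, constants $c,C>0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $\kappa$. In limit statements, the urns, $m$ and $k$ may vary with $n$. We put

$$\alpha:=k/n,\qquad \beta:=1-\alpha,\qquad \lambda_i:=nq_i,$$

so that $\beta$ is the fraction of spare draws. We use the convention $0^0=1$.

Fix $0<\delta<1$. An interval $I$ computed from the data, possibly a half-line, is *honest* if $\mathbb P(\theta\in I)\ge1-\delta$ for every pair of urns.

The length of an honest interval cannot be governed by $\sigma$ alone. If $p_1=1$ and $q_1=0$, then $\theta=1$ and $\sigma=0$. Raising $q_1$ to $\eta/n$ goes unnoticed with probability at least $1-\eta$, yet it makes $\theta\le e^{-\eta/2}$. We therefore also keep track of the weight of a single color:

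$$\hat b:=\max_i\frac{M_i}{m},\qquad b:=\mathbb E\,\hat b,\qquad s^2:=\sigma^2+b^2,\qquad D:=2+\frac{\sigma^2}{b^2}.$$

We call $s$ the *error scale* and $D$ the *effective number of colors*. When $D\to\infty$, we have $s\sim\sigma$ and $(\hat\theta-\theta)/\sigma$ is asymptotically standard normal (Lemma 7).

It is not obvious that $\sigma$ is the right benchmark. It is optimal among unbiased estimators, but it can exceed the standard deviation of the Hájek projection by a power of $n$ (see the Discussion). Our first result shows that an honest procedure cannot exploit this gap. Let $\Phi$ be the standard normal distribution function and $z_\delta:=\Phi^{-1}(1-\delta)$.

**Theorem 1.** (Efficiency of the U-statistic.) *Consider any sequence of pairs of urns with $D\to\infty$ and $n\sigma^2\to\infty$. For all honest intervals $I$ and all $\eta>0$,*

$$\limsup\ \mathbb P(\sup I<\theta+\eta\sigma)\le\Phi(\eta-z_\delta)=\lim\ \mathbb P(\hat\theta+z_\delta\sigma<\theta+\eta\sigma).$$

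*In particular, $\limsup\mathbb P(|I|<\eta\sigma)\le\delta+\Phi(\eta-z_\delta)$.*

The condition $n\sigma^2\to\infty$ says that the noise from urn-$y$ dominates that from urn-$x$, whose variance is at most $1/m$. The problem is now to decide how closely this benchmark can be approached when $\sigma$ is unknown.

## Results

The answer depends on a single quantity,

$$\tau(D):=\frac{n-k}{n}\,\log D+\frac{(\log D)^{3/2}}{(\log n)^{1/2}}.$$

We first describe the statistics involved. Two come from [1], namely the jackknife for the $x$-data and a multiple of the discrete derivative:

$$S_x^2:=\frac1{m(m-1)}\sum_iM_i\big(f(N_i)-\hat\theta\big)^2,\qquad \hat A:=k\big(\hat\theta(k-1)-\hat\theta(k)\big).$$

The jackknife for the $y$-data is replaced by a family of statistics. Let $L:=20\log n$ and $J:=\lfloor L/64\rfloor$. For $1\le j\le J$, put

$$t_j:=\max\{\beta j,\ j^{3/2}/\sqrt L\},\qquad t_j':=\min\{t_j,1\}.$$

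Let $Z_j$ be a standard normal variable conditioned to have square at most $t_j$, and define

$$h_j(\nu):=\sum_{r=1}^{\nu}(-1)^{r+1}\frac{(2\alpha^2)^r\,\mathbb E Z_j^{2r}}{(2r)!}\,\frac{\nu!}{(\nu-r)!}\,\beta^{2(\nu-r)},\qquad \hat V_j:=\sum_i\frac{M_i(M_i-1)}{m(m-1)}\,h_j(N_i).$$

These depend on the data only through the $M$-statistics of [1]. Large values of $j$ give small bias and large noise. Our error bar is

$$\hat s^2:=S_x^2+\min_{1\le j\le J}\frac{\hat V_j^{+}+e^{6j}\,\hat b^2}{t_j'},$$

where $x^+:=\max\{x,0\}$. It requires no knowledge of $D$.

**Theorem 2.** (An honest interval.) *There is a constant $C_\delta$, depending only on $\delta$ and $\kappa$, such that $\hat\theta\pm C_\delta\hat s$ is honest. Moreover, for every pair of urns,*

$$\mathbb E\,\hat s^2\le C\,s^2\Big(1+\frac1{\tau(D)}\Big).$$

The next result shows that the factor $1+1/\tau(D)$ belongs to the problem and not to our construction.

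**Theorem 3.** (No shorter honest interval.) *For each $\epsilon>0$ there are $c_\epsilon,D_\epsilon>0$, depending only on $\epsilon$ and $\kappa$, with the following property. If $D_\epsilon\le D_*\le n^{1/3}$ and $I$ is honest, then some pair of finitely supported urns has $D\asymp D_*$ and*

$$\mathbb P\Big(|I|\ge c_\epsilon\, s\sqrt{1+1/\tau(D)}\Big)\ge1-\delta-\epsilon .$$

Take $D_*=D_\epsilon$. Together, the two theorems show that the smallest achievable worst-case ratio of length to error scale has exact order

$$\min\Big\{\sqrt{\frac n{n-k}},\ (\log n)^{1/4}\Big\}.$$

Thus honest intervals of length $O(s)$ at all urns exist precisely when a fraction of the draws bounded away from zero is spare. Having $n/\sqrt{\log n}$ spare draws gives the same order as having none.

We turn to the variance itself. Define

$$\hat\jmath:=\min\Big\{J,\ \Big\lceil\tfrac1{12}\log(\hat s^2/\hat b^2)\Big\rceil\Big\},\qquad \hat\sigma^2:=\big(S_x^2+\hat V_{\hat\jmath}-\hat A^2/n\big)^+ .$$

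**Theorem 4.** (Threshold for variance estimation.) *Let $D_n\to\infty$. An estimator $\tilde\sigma^2$ such that $\tilde\sigma^2/\sigma^2\to1$ in probability, uniformly over the pairs of urns with $D\ge D_n$, exists if and only if $\tau(D_n)\to\infty$. Equivalently, the condition is*

$$\frac{\log D_n}{\min\{n/(n-k),\ (\log n)^{1/3}\}}\longrightarrow\infty .$$

*When it holds, $\hat\sigma^2$ is such an estimator, and $(\hat\theta-\theta)/\hat\sigma$ is asymptotically standard normal uniformly over these pairs.*

If $k/n$ stays below a constant less than one, the condition is just $D_n\to\infty$. So the loss of unbiased variance estimation at $k=n/2$ does not affect consistency. At $k=n$, however, $\hat\theta$ can be asymptotically normal, with an effective number of colors as large as $\exp((\log n)^{1/3})$, while no method estimates its variance consistently.

## Discussion

A simple example shows the size of the effects involved. Let $k=m=n$, and let urn-$x$ be uniform on $\lceil\sqrt n\rceil$ colors, each having $\lambda_i=\frac14\log n$. By Lemma 6 below, $\sigma^2\sim n^{-3/4}$ and $D\asymp n^{1/4}$. The Hájek projection has variance at most $n\sum_iq_ip_i^2(1-q_i)^{2n-2}=O(n^{-1}\log n)$. The jackknife of [1] reduces to $S_x^2$, whose mean is $O(n^{-5/4})$, so the coverage of the jackknife interval tends to zero. On the other hand, $\hat\theta\pm z_{\delta/2}\hat\sigma$ has coverage tending to $1-\delta$. This does not contradict the theorems of [1], which concern fixed urns.

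Rare shared colors do occur in the microbiome data of [1]. For the pair of samples $(200,139)$, their Table 2 reports $n=5739$, an estimate of $0.0499$, a standard error of $0.0019$, and a discrete derivative of $-1.6533\times10^{-4}$. Hence $\hat A\approx0.949$. At $k=n$, the statistic $\hat A$ is the fraction of the $x$-sample whose color occurs exactly once in the $y$-sample. The small estimate therefore rests almost entirely on singletons, and the reported standard error does not measure their variability. We have not reanalyzed these data.

The obstruction behind Theorems 3 and 4 is a masking effect. A large group of moderately abundant colors adds little to the variance. By chance, though, a few of its members have low counts. These blur the frequency counts just enough to hide how many shared colors are truly rare.

Our results have three limitations. The constants in $\hat s$ were chosen for the proofs and would need calibration before practical use. Theorem 3 concerns the worst pair of urns at each value of $D$, so shorter intervals may exist at particular pairs. Finally, we do not treat $k<n/2$ or very unequal sample sizes.

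## Materials and Methods

We first reduce $\sigma^2$ to terms that are easy to estimate, plus one sum $V$ of Poisson variances. Theorem 1 follows because each summand of $\hat\theta$ is, in the Poisson limit, proportional to a likelihood ratio. The corresponding perturbation is not infinitesimal, in the spirit of Chapman and Robbins [16]. For Theorem 2 we estimate $V$ by truncating a Gaussian integral. Theorem 3 and the negative half of Theorem 4 use two explicit priors that the data cannot tell apart.

We often use that $b\ge\max_ip_i$ and $b\ge1/m\ge1/(\kappa n)$. We also use the following case of [17, Theorem 1]: for $q<1$ and all $\nu$,

$$\mathbb P(\mathrm{Bin}(n,q)=\nu)\le(1-q)^{-1}\,\mathbb P(\mathrm{Poi}(nq)=\nu).\tag{1}$$

The inequality also holds, for all $q$, with $3\sqrt n$ in place of $(1-q)^{-1}$. Indeed, a binomial variable is a Poisson variable conditioned on an event of probability $\mathbb P(\mathrm{Poi}(n)=n)\ge1/(3\sqrt n)$.

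**Lemma 5.** *If $\sum_i\mathbb E|g_i(M_i,N_i)|<\infty$, then $\mathbb V\big(\sum_ig_i(M_i,N_i)\big)\le2\sum_i\mathbb V\big(g_i(M_i,N_i)\big)$.*

*Proof.* By Fatou's lemma it suffices to treat finite sums. Let $\phi_i$ and $\psi_i$ be the standardized indicators of color $i$ in the two urns, omitting any indicator that is constant. Expand $g_i(M_i,N_i)$ in the orthonormal products $\prod_{r\in\Gamma}\phi_i(X_r)\prod_{r\in\Gamma'}\psi_i(Y_r)$. Products with different $(\Gamma,\Gamma')$ are orthogonal, even for different colors.

Fix $(\Gamma,\Gamma')$ with $\Gamma\neq\emptyset$, and let $a_i$ be the corresponding coefficients. The cross terms are bounded by

$$\sum_{i\ne l}|a_ia_l|\,|\mathbb E\phi_i\phi_l|=\sum_{i\ne l}|a_ia_l|\sqrt{\frac{p_l}{1-p_i}\cdot\frac{p_i}{1-p_l}}\le\sum_{i\ne l}a_i^2\frac{p_l}{1-p_i}\le\sum_ia_i^2 .$$

If only $\Gamma'$ is nonempty, use $\psi_i$ instead. Summing over $(\Gamma,\Gamma')$ proves the lemma. $\square$

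The variance of $\beta^{\mathrm{Poi}(\lambda)}$ is

$$v(\lambda):=e^{-(1-\beta^2)\lambda}\big(1-e^{-\alpha^2\lambda}\big)=e^{-2\alpha\lambda}\big(e^{\alpha^2\lambda}-1\big).$$

Put $V:=\sum_ip_i^2v(\lambda_i)$, $A:=\mathbb E\hat A$ and $\sigma_x^2:=\mathbb ES_x^2$. Also let $T:=\sum_ip_if(N_i)$, the conditional mean of $\hat\theta$ given the $y$-data.

**Lemma 6.** *We have $0\le A\le1$, $\sigma_x^2\le1/m$, and*

$$\sigma^2=\sigma_x^2+V-A^2/n+O(b^2),\tag{2}$$

$$\sigma_x^2+V+A^2/n\le Cs^2,\tag{3}$$

$$\mathbb E|S_x^2-\sigma_x^2|+\mathbb E|\hat A^2-A^2|/n\le Cbs.\tag{4}$$

*Proof.* Given the $y$-data, $\hat\theta$ is an average of $m$ i.i.d. variables in $[0,1]$, and $S_x^2$ is unbiased for its conditional variance. Hence $\sigma_x^2\le1/m$ and $\sigma^2=\sigma_x^2+\mathbb V(T)$.

Let $U$ be the size of the union of two independent uniform $k$-subsets of $\{1,\dots,n\}$. Then $\mathbb Ef(N_i)^2=\mathbb E(1-q_i)^U$, where $U\ge k$, $\mathbb EU=(1-\beta^2)n$ and $\mathbb V(U)\le n$. Uniformly in $q\in[0,1]$ and $u\ge k$,

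$$|(1-q)^u-e^{-qu}|\le uq^2e^{-q(u-1)}=O(1/n),\qquad |\mathbb Ee^{-qU}-e^{-q\mathbb EU}|\le nq^2e^{-qk}=O(1/n).$$

Therefore

$$\mathbb V(f(N_i))=v(\lambda_i)+O(1/n).\tag{5}$$

Let $B_i(r):=\binom krq_i^r(1-q_i)^{k-r}$, so that $A=\sum_ip_iB_i(1)\in[0,1]$. Expanding the kernel of the U-statistic in centered indicators gives, for $i\ne l$,

$$\mathrm{Cov}(f(N_i),f(N_l))=\sum_{r=1}^k(-1)^r\binom nr^{-1}B_i(r)B_l(r)=-\frac{B_i(1)B_l(1)}n+O(n^{-2}).$$

Here the terms with $2\le r\le n-2$ total at most $\binom n2^{-1}$. Each term with $r\ge n-1$ is at most $n2^{1-n}$, because $\min\{q_i,q_l\}\le1/2$. Since $\sum_ip_i^2\le b$, summing over pairs of colors gives (2).

Next, $B_i(1)^2\le C\lambda_i^2e^{-2\alpha\lambda_i}\le Cv(\lambda_i)$. Also

$$m\sigma^2=\mathbb V(f(N_{X_1}))+(m-1)\mathbb V(T)\ge\sum_ip_i\mathbb V(f(N_i)).$$

By Jensen's inequality and (5), $A^2\le C\sum_ip_iv(\lambda_i)\le C(m\sigma^2+1/n)$. Thus $A^2/n\le Cs^2$, and (3) follows from (2).

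For (4), write $S_x^2=(\hat\theta_2-\hat\theta^2)/(m-1)$ with $\hat\theta_2:=\sum_iM_if(N_i)^2/m$. Squaring a variable in $[0,1]$ multiplies its variance by at most four. So $\mathbb V(\hat\theta^2)\le4\sigma^2$ and, by Lemma 5,

$$\mathbb V(\hat\theta_2)\le4\sigma_x^2+8\sum_ip_i^2\,\mathbb V(f(N_i))\le Cs^2 .$$

Hence $\mathbb E|S_x^2-\sigma_x^2|\le Cs/m\le Cbs$.

Finally, $\hat A=\sum_iM_ig(N_i)/m$, where $g(\nu)\in[0,1]$ is the probability that a uniform $k$-subset contains exactly one of $\nu$ given indices. Conditioning on the $y$-data and using Lemma 5, we get $\mathbb V(\hat A)\le1/m+2\sum_ip_i^2\le3b$. Therefore $\mathbb E|\hat A^2-A^2|/n\le(3b+2A\sqrt{3b})/n\le Cbs$, by (3). $\square$

The next two proofs use the classical Poisson embedding (see [8]). Let the $y$-draws, continued indefinitely, arrive at rate $n$. The counts $\Pi_i(u)$ of color $i$ up to time $u$ are then independent Poisson processes of rates $\lambda_i$. Note that the colors with $\lambda_i>L$ contribute at most $n^{-2}=O(b^2)$ to $V$.

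**Lemma 7.** *If $D\to\infty$, then $(\hat\theta-\theta)/\sigma$ converges in distribution to $\mathcal N(0,1)$.*

*Proof.* We have $1/n=O(b)=o(\sigma)$. By (3), we may pass to a subsequence along which $\sigma_x^2/\sigma^2\to\gamma$ and $A/(\sigma\sqrt n)\to a<\infty$.

Given the $y$-data, $(\hat\theta-T)/\sigma$ is a sum of independent centered terms bounded by $1/(m\sigma)\to0$. By (4), its conditional variance tends to $\gamma$ in probability. Its conditional characteristic function thus tends in probability to that of $\mathcal N(0,\gamma)$. It remains to show that $(T-\theta)/\sigma$ tends to $\mathcal N(0,1-\gamma)$.

We have $f(\nu)=\prod_{l=0}^{\nu-1}(n-k-l)^+/(n-l)$, and the $l$-th factor is nonnegative and lies in $[\beta-l/n,\beta]$. Since $\beta\le1/2$, it follows that $f(\nu)=\beta^\nu+O(1/n)$ uniformly in $\nu$. Hence $T=T(\zeta)+O(1/n)$, where $T(u):=\sum_ip_i\beta^{\Pi_i(u)}$ and $\zeta$ is the $n$-th arrival time.

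The mean of $T(u)$ is $\mu(u)=\sum_ip_ie^{-\alpha\lambda_iu}$. It satisfies $\mu(1)=\theta+O(1/n)$ and $\mu'(1)=-A+O(1/n)$, and $|\mu''|\le C$ on $[1/2,\infty)$. For fixed $x$ and $u=1+x/\sqrt n$,

$$\mathbb V(T(u)-T(1))\le b\,|\mu(u)-\mu(1)|=o(\sigma^2).$$

So $(T(u)-T(1))/\sigma\to-ax$ in probability. The convergence is locally uniform in $x$ because $T(\cdot)$ is monotone. Since $\sqrt n(\zeta-1)=-n^{-1/2}\sum_i(\Pi_i(1)-\lambda_i)+o_{\mathbb P}(1)$, we obtain

$$T-\theta=\sum_i\Big[p_i\big(\beta^{\Pi_i(1)}-e^{-\alpha\lambda_i}\big)+\frac An\big(\Pi_i(1)-\lambda_i\big)\Big]+o_{\mathbb P}(\sigma).$$

The summands are independent and centered. By (2), their total variance is $V+A^2/n+2A\mu'(1)/n=(1-\gamma+o(1))\sigma^2$.

For the colors with $\lambda_i\le L$, the third absolute moments total at most $C(bV+(A/n)^3n\sqrt L)=o(\sigma^3)$. The remaining colors contribute $o_{\mathbb P}(\sigma)$, plus one centered Poisson variable multiplied by $A/n=o(\sigma)$. Along a further subsequence, each of these two independent parts, divided by $\sigma$, therefore tends to a centered normal law with its limiting variance. $\square$

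**Proof of Theorem 1.** The equality is Lemma 7. The last assertion follows from the first, since $\theta\in I$ and $|I|<\eta\sigma$ imply $\sup I<\theta+\eta\sigma$. We prove the inequality.

By Lemma 6, $V\sim\sigma^2$. Fix $\eta'>\eta$. Independently mark each color having $\lambda_i\le L$ with probability

$$\varepsilon_i:=\eta'p_ie^{-\alpha\lambda_i}/\sigma\le\eta'b/\sigma=o(1).$$

Almost surely, finitely many colors are marked. Set $\lambda_i':=\beta\lambda_i$ for marked colors and $\lambda_i':=\lambda_i$ otherwise, and leave urn-$x$ unchanged.

The loss of rate $\Delta:=\sum_i(\lambda_i-\lambda_i')$ has mean at most $\eta'/\sigma=o(\sqrt n)$. So $\Delta\le\sqrt n$ with probability tending to one. On this event, the urn $q_i':=\lambda_i'/(n-\Delta)$ has dissimilarity $\theta'$ satisfying

$$\theta'-\theta=\sum_{i\text{ marked}}p_i\big(e^{-\alpha\beta\lambda_i}-e^{-\alpha\lambda_i}\big)+O(n^{-1/2}).$$

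The sum has mean $(\eta'/\sigma)\sum_{\lambda_i\le L}p_i^2v(\lambda_i)\sim\eta'\sigma$, and its variance is at most $b$ times its mean. As $n^{-1/2}=o(\sigma)$, we get $\theta'\ge\theta+\eta\sigma$ with probability tending to one.

Observe the $x$-data and the Poisson processes up to time $u:=1+n^{-1/3}$. Let $\mathbb P'$ be their law under the random rates $\lambda'$, averaged over the marks. Under both $\mathbb P$ and $\mathbb P'$, there are at least $n$ arrivals with probability tending to one. Let $E$ be the event that this happens and that the interval computed from the first $n$ arrivals has $\sup I<\theta+\eta\sigma$. Honesty gives $\mathbb P'(E)\le\delta+o(1)$.

The likelihood ratio is

$$\frac{d\mathbb P'}{d\mathbb P}=\prod_{\lambda_i\le L}(1+\xi_i),\qquad \xi_i:=\varepsilon_i\big(e^{\alpha\lambda_iu}\beta^{\Pi_i(u)}-1\big).$$

Under $\mathbb P$, the $\xi_i$ are independent and centered. Because $L(u-1)\to0$, eventually $|\xi_i|\le2\eta'b/\sigma$, and

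$$\sum_i\mathbb V(\xi_i)=\sum_i\varepsilon_i^2\big(e^{\alpha^2\lambda_iu}-1\big)\sim\eta'^2V/\sigma^2\to\eta'^2 .$$

The log-likelihood ratio thus tends in distribution to $\mathcal N(-\eta'^2/2,\eta'^2)$. By the Neyman–Pearson lemma, $\limsup\mathbb P(E)\le\Phi(\eta'-z_\delta)$. Now let $\eta'\downarrow\eta$. $\square$

Our next goal is Theorem 2. For a standard normal $Z$ we have $1-e^{-x}=\mathbb E[1-\cos(Z\sqrt{2x})]$. Truncating $Z$ in this identity leads to

$$H_j(x):=\mathbb E\big[1-\cos(Z_j\sqrt{2x})\big],\qquad v_j(\lambda):=e^{-(1-\beta^2)\lambda}H_j(\alpha^2\lambda),\qquad V_j:=\sum_ip_i^2v_j(\lambda_i).$$

**Lemma 8.** *For $1\le j\le J$,*

$$c\,t_j'V\le V_j\le CV,\qquad |V_j-V|\le Ce^{-t_j/4}V,\tag{6}$$

$$\mathbb E(\hat V_j-V_j)^2\le Ce^{5j}\,b^2\,(V_j+b^2).\tag{7}$$

*Proof.* Write $t=t_j$, and note that $t\le j\le L/64$.

If $t\le1$, the density of $Z_j/\sqrt t$ is bounded above and below on $[-1,1]$. Hence $H_j(x)\asymp1-\sin(\sqrt{2tx})/\sqrt{2tx}\asymp\min\{1,tx\}$. If $t>1$, restricting to $|Z|\le1$ gives $H_j(x)\ge c\min\{1,x\}$. In that case also

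$$0\le1-e^{-x}-\mathbb P(Z^2\le t)H_j(x)\le\mathbb E\big[\min\{2,xZ^2\};Z^2>t\big]\le Ce^{-t/4}\min\{1,x\}.$$

In both cases $H_j(x)\asymp\min\{1,t_j'x\}$, and (6) follows.

Let $\Pi$ be Poisson with mean $\lambda$. Put $Q_r:=\beta^{2(\Pi-r)}\,\Pi!/(\Pi-r)!$ when $\Pi\ge r$, and $Q_r:=0$ otherwise. Then $\mathbb EQ_r=\lambda^re^{-(1-\beta^2)\lambda}$, so expanding the cosine gives $\mathbb Eh_j(\Pi)=v_j(\lambda)$. Since $2\beta^4\le\beta^2/2$,

$$\mathbb EQ_r^2=e^{-\lambda}\lambda^rr!\sum_{l\ge0}\binom{r+l}{r}\frac{(\beta^4\lambda)^l}{l!}\le(2\lambda)^r\,r!\,e^{-\lambda+\beta^2\lambda/2}.$$

Put $y:=(2t^2\lambda)^{1/3}$. Minkowski's inequality, with $\mathbb EZ_j^{2r}\le t^r$ and $(2r)!\ge2^r(r!)^2$, yields

$$\mathbb Eh_j(\Pi)^2\le e^{-\lambda+\beta^2\lambda/2}\Big(\sum_{r\ge1}\Big(\frac{y^r}{r!}\Big)^{3/2}\Big)^2\le e^{-(1-\beta^2)\lambda}\;e^{3y-\beta^2\lambda/2}\;\min\{1,2t^2\lambda\}.\tag{8}$$

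In the last step we bounded the squared sum by $(e^y-1)^3\le e^{3y}\min\{1,y^3\}$.

Suppose first that $\lambda>L$. Then $t\le\lambda/64$, so $3y\le\lambda/4$, and (8) is at most $e^{-\lambda/2}\le n^{-10}$. By the $3\sqrt n$ form of (1) and Jensen's inequality, the part of $\hat V_j-V_j$ due to such colors has second moment $O(n^{-9})=O(b^4)$.

Suppose now that $\lambda\le L$. If $t=j^{3/2}/\sqrt L$, then $3y\le4j$. If instead $t=\beta j$, the arithmetic-geometric mean inequality gives

$$3y=3\big((\beta^2\lambda/2)(2j)(2j)\big)^{1/3}\le\beta^2\lambda/2+4j .$$

Moreover, $\min\{1,2t^2\lambda\}\le Ce^j\min\{1,t_j'\lambda\}$. So (8) implies

$$\mathbb Eh_j(\Pi)^2\le Ce^{5j}v_j(\lambda).\tag{9}$$

Colors with $\lambda_i\le L$ have $q_i\le1/2$. By (1), the bound (9) holds for $N_i$ as well, with a doubled constant. Also by (1), the $\chi^2$-divergence of the law of $N_i$ from $\mathrm{Poi}(\lambda_i)$ is at most $2q_i$. Applying the Cauchy–Schwarz inequality twice, the bias due to these colors is at most

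$$\sum_ip_i^2\big(Cq_ie^{5j}v_j(\lambda_i)\big)^{1/2}\le Ce^{5j/2}\Big(\sum_ip_i^2q_i\Big)^{1/2}V_j^{1/2}\le Ce^{5j/2}\,b\,V_j^{1/2}.$$

The second moment of $M_i(M_i-1)/(m(m-1))$ is at most $C(p_i^4+p_i^3/m+p_i^2/m^2)\le Cp_i^2b^2$. Lemma 5 therefore bounds the variance due to these colors by $Ce^{5j}b^2V_j$. This proves (7). $\square$

**Proof of Theorem 2.** Deleting one $x$-draw lowers $m\hat b$ by at most one, and at most $m\hat b$ of the possible deletions lower it. The Efron–Stein inequality [18] gives $\mathbb V(m\hat b)\le mb$. Hence

$$\mathbb E\hat b^2\le2b^2,\qquad \mathbb P(\hat b<b/\rho)\le4/\rho\quad\text{for }\rho\ge2.\tag{10}$$

For the second bound, the event is empty unless $mb>\rho$, and in that case Chebyshev's inequality applies.

By (4), (7), (10) and Markov's inequality, the following hold together with probability at least $1-C/\rho$:

$$|\hat\theta-\theta|\le\rho\sigma,\qquad |S_x^2-\sigma_x^2|\le\rho bs,\qquad b\le\rho\hat b,$$

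$$(\hat V_j-V_j)^2\le\rho e^{6j}b^2(V_j+b^2)\quad\text{for all }j\le J .$$

Work on this event, and let $C_\rho$ denote constants that also depend on $\rho$. The last inequality gives $V_j\le2\hat V_j^++(\rho+1)e^{6j}b^2$ for every $j$. By (6), $V\le C_\rho\hat s^2$. Since also $b\le\rho\hat b\le\rho\hat s$, equation (2) yields

$$s^2\le S_x^2+\rho bs+V+Cb^2\le s^2/2+C_\rho\hat s^2 .$$

Consequently,

$$\mathbb P\big(s\le C_\rho\hat s\ \text{ and }\ |\hat\theta-\theta|\le\rho\,C_\rho\hat s\big)\ge1-C/\rho.\tag{11}$$

Choosing $\rho$ with $C/\rho\le\delta$ proves honesty.

To bound the length, take $j:=\max\{1,\lfloor\frac1{12}\log D\rfloor\}$. Since $D\le n^3$, we have $j\le J$. Also $t_j\asymp\tau(D)$ and $e^{6j}b^2\le CDb^2\le Cs^2$. By (3), (6) and (7), $\mathbb E\hat V_j^+\le Cs^2$. Using this $j$ in the definition of $\hat s^2$, together with (10), gives $\mathbb E\hat s^2\le Cs^2/t_j'$, as required. $\square$

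For the lower bounds, let urn-$x$ be uniform on the colors $1,\dots,K$, where $K:=\lceil\sqrt n\rceil$. Chernoff's bound gives $b\asymp1/K$. Lemma 6 then gives $K^2\sigma^2=\sum_{i\le K}v(\lambda_i)+O(1)$.

Call a measure $G$ on $(0,\log n]$ *admissible* if its total mass $|G|$ is at most $K/2$. It defines a prior on urn-$y$, under which $\lambda_1,\dots,\lambda_K$ are i.i.d. with law $G/K+(1-|G|/K)\delta_0$ and color $K+1$ takes the remaining mass. Here $\delta_z$ is the unit mass at $z$. Write $G(v):=\int v\,dG$. Since $0\le v\le1$, Chebyshev's inequality shows that

$$K^2\sigma^2/G(v)\to1\ \text{ in prior probability whenever }G(v)\to\infty.\tag{12}$$

Given the urn, $(N_1,\dots,N_K)$ is within total variation $K\log n/n=o(1)$ of a vector of independent Poisson variables. To see this, apply (1) to the sum of the coordinates, given which the two laws agree. The full data can be generated from these counts without knowing urn-$y$. We may therefore treat the counts as Poisson, at a cost of $o(1)$ in all probabilities.

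**Lemma 9.** *Fix $\tau_0\ge1$, and let $D_*\to\infty$ with $\tau:=\tau(D_*)\le\tau_0$. Eventually there are admissible measures $G_0,G_1$ with the following properties, where constants may depend on $\tau_0$.*

1. *The laws of the data under the two priors are at total variation distance $o(1)$.*
2. *$G_0(v)\asymp D_*$ and $G_1(v)\ge(1+c)\,G_0(v)$.*
3. *$G_1$ has an atom of mass at least $D_*/(100\tau)$ at a point $a\in[c,1]$.*

*Proof.* Put

$$\ell:=\log D_*,\quad d:=\lceil\ell\rceil,\quad t:=100\tau,\quad a:=\min\Big\{1,\frac1{2t}\Big\},\quad R:=\frac{d^2}t,\quad \Lambda:=\min\Big\{\frac{\log n}4,\frac\ell{\beta^2}\Big\}.$$

The hypothesis forces $\beta\to0$ and $\ell=O((\log n)^{1/3})$. The definition of $\tau$ gives $\beta\ell\le\tau$ and $\ell^3/\Lambda\le4\tau^2$. Hence $\Lambda\to\infty$ and $R\to\infty$. Using $d\le2\ell$, we also get

$$R^2/\Lambda\le d/300,\qquad \beta^2R\le\tau_0,\qquad R=o(\log n).\tag{13}$$

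Consider the polynomial

$$P(z):=z\Big(1-\frac za\Big)\prod_{l=1}^d\Big(1-\frac z{z_l}\Big),\qquad z_l:=\frac{l^2}t .$$

For each of its $d+2$ roots $z$, set $\omega_z:=1/P'(z)$. Lagrange interpolation gives $\sum_z\omega_zz^\nu=0$ for $0\le\nu\le d$. Since $at\le1/2$, we have $-C\le\omega_a\le-1$. Furthermore,

$$\prod_{r\le d,\ r\ne l}\Big|1-\frac{l^2}{r^2}\Big|=\frac{(d-l)!\,(d+l)!}{2\,(d!)^2}\ge\frac12,\qquad\text{so}\qquad|\omega_{z_l}|\le\frac{2}{z_l/a-1}\le\frac{4t}{l^2}.$$

As $a^\nu\le1\le tR^\nu$ for $\nu\ge1$, it follows that

$$\Big|\sum_z\omega_zz^\nu\Big|\le CtR^\nu\qquad(\nu\ge1).\tag{14}$$

With $\omega^+$ and $\omega^-$ denoting positive and negative parts, define

$$G_0:=D_*e^{(1-\beta^2)\Lambda}\delta_\Lambda+\frac{D_*}t\sum_{z>0}\omega_z^+e^z\delta_z,\qquad G_1:=D_*e^{(1-\beta^2)\Lambda}\delta_\Lambda+\frac{D_*}t\sum_{z>0}\omega_z^-e^z\delta_z .$$

The common atom at $\Lambda$ is the masking group of colors. We have $D_*e^R=n^{o(1)}$ and $1/t\le\sqrt{\log n}$. Both measures thus have mass at most $n^{1/4+o(1)}$ and are admissible. Property 3 holds because $\omega_a\le-1$.

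For property 1, let $g_0(\nu)$ and $g_1(\nu)$ be the expected numbers of colors $i\le K$ with Poisson count $\nu$ under the two priors. They agree for $1\le\nu\le d$. For $\nu>d$, (14) gives $|g_1(\nu)-g_0(\nu)|\le CD_*R^\nu/\nu!$. The atom at $\Lambda$ gives $g_0(\nu)\ge D_*e^{-\beta^2\Lambda}\Lambda^\nu/\nu!\ge\Lambda^\nu/\nu!$. By (13),

$$\chi:=\sum_{\nu\ge1}\frac{(g_1(\nu)-g_0(\nu))^2}{g_0(\nu)}\le CD_*^2\sum_{\nu>d}\frac{(d/300)^\nu}{\nu!}\le CD_*^2e^{-4d}=o(1).$$

Both sequences sum to $K$, and $g_0(0)\ge K/2\ge\sum_{\nu\ge1}g_0(\nu)$. By the Cauchy–Schwarz inequality, the corresponding term for $\nu=0$ is also at most $\chi$. The $\chi^2$-divergence between the two laws of the $K$ counts is therefore at most $(1+2\chi/K)^K-1=o(1)$.

For property 2, note that $e^zv(z)=e^{\beta^2z}-e^{-(2\alpha-1)z}$. The atom at $\Lambda$ contributes $(1-o(1))D_*$ to $G_0(v)$. The other atoms of $G_0$ lie among the $z_l$, and contribute at most $D_*e^{\tau_0}\sum_l4/l^2$. So $G_0(v)\asymp D_*$. With $F(u):=\sum_z\omega_ze^{-uz}$,

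$$G_1(v)-G_0(v)=\frac{D_*}t\big(F(2\alpha-1)-F(-\beta^2)\big).$$

By (13) and (14), $|F(-\beta^2)|\le Ct\sum_{\nu>d}\tau_0^\nu/\nu!=o(1)$.

By partial fractions, the Laplace transform of $F$ on $[0,\infty)$ is

$$\sum_z\frac{\omega_z}{x+z}=-\frac1{P(-x)}=\frac1x\cdot\frac1{1+x/a}\prod_{l=1}^d\frac1{1+x/z_l}.$$

Thus, on $[0,\infty)$, $F$ is the distribution function of $E_0/a+t\sum_{l=1}^dE_l/l^2$, where the $E_l$ are independent standard exponential variables. Eventually $2\alpha-1\ge1/2$, and then

$$F(2\alpha-1)\ge\mathbb P\Big(200\,\tau_0\Big(E_0+\sum_{l\ge1}E_l/l^2\Big)\le\frac12\Big)>0 .$$

This bound depends only on $\tau_0$. Since $t\le100\tau_0$, we conclude that $G_1(v)-G_0(v)\ge cD_*$. $\square$

**Proof of Theorem 3.** Here $o(1)$ refers to $D_*\to\infty$, uniformly in the other parameters. If $\tau(D_*)\le1$, take $G_0,G_1$ from Lemma 9 with $\tau_0=1$. Otherwise take $G_0=G_1=D_*\delta_1$, which is admissible because $D_*\le n^{1/3}$. In both cases the laws of the data are $o(1)$ apart and $G_0(v)\asymp D_*$. Also, $G_1$ has an atom at some $a\in[c,1]$ of mass at least

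$$w:=c\,D_*\big(1+1/\tau(D_*)\big).$$

Work under the prior given by $G_1$, with Poisson counts. With probability $1-o(1)$, at least $K/4$ of the counts are zero. Given the data, the $\lambda_i$ are independent. A color with count zero has $\lambda_i=0$ with conditional probability at least $1/2$, and $\lambda_i=a$ with conditional probability at least $w/(eK)$. Therefore

$$K\theta=\sum_{i\le K}(1-\lambda_i/n)^k$$

is conditionally a sum of independent variables in $[0,1]$, with variance at least $cw$.

By the Berry–Esseen inequality, any interval of length at most $x\sqrt w/K$ contains $\theta$ with conditional probability at most $C(x+w^{-1/2})$. Honesty now implies

$$\mathbb P\big(|I|\le x\sqrt w/K\big)\le\delta+Cx+o(1).$$

This event depends only on the data, so the same bound holds under the prior given by $G_0$.

By (12), that prior gives probability $1-o(1)$ to urns with $D\asymp D_*$ and $s\asymp\sqrt{D_*}/K$. For such urns, $\sqrt w/K\asymp s\sqrt{1+1/\tau(D)}$. Choose $x$ with $Cx=\epsilon/2$, and take $D_\epsilon$ large. Then at least one such pair of urns satisfies the conclusion. $\square$

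**Proof of Theorem 4.** Suppose that $\tau(D_n)\to\infty$, and take any sequence of pairs of urns with $D\ge D_n$. By Theorem 2, (10) and (11), both $\hat s/s$ and $\hat b/b$ are bounded away from zero and infinity in probability. Since $\frac1{12}\log D\le J$, it follows that

$$\hat\jmath=\tfrac1{12}\log D+O_{\mathbb P}(1).$$

Hence $t_{\hat\jmath}\to\infty$ in probability, and (3) and (6) give $V_{\hat\jmath}-V=o_{\mathbb P}(\sigma^2)$.

With probability tending to one, $\hat\jmath\le j_0:=\min\{J,\frac1{10}\log D\}$. By (7),

$$\mathbb E\max_{j\le j_0}(\hat V_j-V_j)^2\le CD^{1/2}b^2s^2=o(\sigma^4).$$

Together with (2) and (4), this shows that $\hat\sigma^2/\sigma^2\to1$ in probability. Lemma 7 and Slutsky's theorem give the normal limit. The sequence of urns was arbitrary, so both conclusions are uniform.

Conversely, suppose that $\tau(D_n)$ is bounded along a subsequence. Then so is $\tau(D_n^2)$, and Lemma 9 applies with $D_*=D_n^2$. By (12), both priors give probability tending to one to urns with $D\ge D_n$. A uniformly consistent estimator would satisfy $K^2\tilde\sigma^2/G_0(v)\to1$ in probability under the first prior, and $K^2\tilde\sigma^2/G_1(v)\to1$ under the second. By property 2, it would distinguish the priors with error probability tending to zero. This contradicts property 1. $\square$
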